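# Conservative Software Reliability Assessments with Dependent Failures and Imprecise Prior Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative Bayesian assessment reports the smallest posterior predictive reliability compatible with an assessor's beliefs. Salako and Muhammad determined this value under three restrictions: demands are independent, no future failure is tolerated, and the prior probabilities of intervals of the failure probability are known exactly. One attracting point and one repelling point govern their worst-case prior. We prove that this structure survives when all three restrictions are lifted at once. Outcomes may form a Markov chain with an unknown odds ratio, the claim may tolerate any number of failures, and the interval probabilities need only lie in a given compact set. For interval-valued probabilities, probability boxes and their combinations, we also give the worst-case masses explicitly. We then derive exact limits on what testing can demonstrate.

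## 1 Introduction

A Bayesian reliability claim for safety-critical software rests on a prior distribution for the *probability of failure on demand* (*pfd*) and on a model of how failures occur. Evidence seldom determines either. An assessor may be able to defend "between 80% and 95% confidence that the *pfd* is below $10^{-4}$", but no exact figure. The assessor may also suspect that failures cluster, without knowing how strongly.

A cautious assessor therefore considers every prior, over both the *pfd* and the strength of dependence, that the evidence allows. After testing, each prior gives a probability that the software will fail at most $l$ times in its next $m$ demands. How small can this probability be, and what does a prior that makes it smallest look like?

To formalize the question, let $X\in[0,1]$ be the *pfd*, and let $\Omega$ be a dependence parameter in a compact interval $W=[\omega_0,\omega_1]$. Points $0=y_0<\dots<y_n=1$ define intervals $I_1=[0,y_1]$ and $I_i=(y_{i-1},y_i]$ for $i\ge2$, with closures $\bar I_i$. The beliefs form a nonempty compact set $\mathcal P$ of probability vectors. The likelihood $g$ and the probability $u$ that the claim holds are continuous functions from $[0,1]\times W$ to $[0,1]$. Over joint priors of $(X,\Omega)$, we seek

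$$
\phi^*=\inf\frac{\mathbb E[g(X,\Omega)\,u(X,\Omega)]}{\mathbb E[g(X,\Omega)]}
\qquad\text{s.t.}\quad \big(\mathbb P(X\in I_1),\dots,\mathbb P(X\in I_n)\big)\in\mathcal P. \tag{1}
$$

Throughout, we keep the denominator away from zero by assuming:

**(A)** Each $p\in\mathcal P$ has $p_i>0$ for some $i$ such that $g>0$ on $\bar I_i\times W$.

Problems like (1) belong to robust Bayesian inference (see Lavine (1991), Moreno and Cano (1991)). Their use in reliability assessment is known as *conservative Bayesian inference*, or CBI (see Bishop et al. (2011), Strigini and Povyakalo (2013)).

Our starting point is Theorem 1 of Salako and Muhammad (2025). It solves (1) for independent demands, $l=0$ and a single vector $p$, in terms of an "attractor" and a "repeller". That paper asserts the same structure for $l>0$ without proof, and it proposes interval-valued $p_i$ as future work.

Salako and Muhammad (2026) subsequently developed a fixed-point theory for general objectives, including several parameters and overlapping constraints, with examples involving Markov chains. Their Theorem 2.9 places each mass at a minimizer of $g(u-\phi^*)$ over its cell. Where those minimizers lie depends on the model. For dependent demands, Salako and Zhao (2023, 2024) bound the posterior confidence in a *pfd* bound, and Muhammad and Salako (2026) bound the probability of success on the next demand. We know of no earlier attractor–repeller theorem for predictions over many dependent demands.

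This paper: **i)** proves such a theorem for Markov-dependent demands, any $l<m$ and any $\mathcal P$; **ii)** gives the worst-case masses for a class of beliefs that includes interval-valued probabilities; **iii)** determines two large-sample limits, one of which confirms a numerical observation of Salako and Muhammad (2025). Section 2 states the solution. Section 3 examines its structure, consequences and limitations.

## 2 Results

For real $\phi$, define

$$
\psi_\phi(x)=\min_{\omega\in W}g(x,\omega)\big(u(x,\omega)-\phi\big),\qquad
c_i(\phi)=\min_{x\in\bar I_i}\psi_\phi(x),\qquad
V(\phi)=\min_{p\in\mathcal P}\sum_{i=1}^np_i\,c_i(\phi). \tag{2}
$$

Proposition 1 is the standard linearization of (1) (*cf.* Dinkelbach (1967), Lavine (1991), and Theorem 2.9 of Salako and Muhammad (2026)).

**Proposition 1.** *$V(\phi)$ is positive for $\phi<\phi^*$, zero for $\phi=\phi^*$, and negative for $\phi>\phi^*$.*

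*Proof.* See Appendix A. ∎

We now specify the assessment. A demand fails with probability $\mu$ if the previous demand succeeded, and with probability $\lambda$ if it failed. The long-run *pfd* and the odds ratio of consecutive outcomes are

$$
x=\frac{\mu}{\mu+1-\lambda},\qquad \omega=\frac{\lambda(1-\mu)}{\mu(1-\lambda)}.
$$

Failures cluster if $\omega>1$, are independent if $\omega=1$, and tend to be isolated if $\omega<1$. We allow any $0<\omega_0\le\omega_1<\infty$. Solving for the transition probabilities gives

$$
\mu(x,\omega)=\gamma x,\qquad 1-\lambda(x,\omega)=\gamma(1-x),\qquad
\gamma=\frac{2}{1+\sqrt{1+4(\omega-1)x(1-x)}}. \tag{3}
$$

These formulas are continuous on $[0,1]\times W$.

Testing starts from a known state, for instance as if after a success. The assessor observes $r_0$ failures and $k_0$ successes that follow a success, and $r_1$ failures and $k_1$ successes that follow a failure. The totals are $r=r_0+r_1\ge0$ and $k=k_0+k_1\ge1$, and the likelihood is

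$$
g=\mu^{r_0}(1-\mu)^{k_0}\lambda^{r_1}(1-\lambda)^{k_1}. \tag{4}
$$

Thus (A) asks for some mass outside $I_1\cup I_n$ when $r\ge1$, and outside $I_n$ when $r=0$.

The claim is that at most $l$ of the next $m$ demands fail, where $0\le l<m$. Set $z=1$ if the last observed demand failed, and $z=0$ otherwise. By Lemma 1 in Appendix B,

$$
u=\Pr\big\{\mathrm{Bin}(m-l-z,\mu)+\mathrm{Bin}(l+z,\lambda)\le l\big\}, \tag{5}
$$

where the two binomial variables are independent.

For $J\subseteq\{1,\dots,n\}$, write $p(J)=\sum_{i\in J}p_i$ and $\overline P(J)=\max_{p\in\mathcal P}p(J)$. Call $\mathcal P$ *cross-free* if it is defined by bounds $a_J\le p(J)\le b_J$ on a family of sets $J$, any two of which are nested, are disjoint, or together cover $\{1,\dots,n\}$. Bounds on the individual $p_i$ are cross-free. So are bounds on the $\mathbb P(X\le y_i)$, known as a probability box, and so are both kinds imposed together.

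**Theorem 1.** *Consider (1) with $g,u$ given by (4) and (5). For $\phi\in(0,1)$, let $y_{**}$ be a maximizer of $\psi_\phi$, and let $y_*$ be its least minimizer.*

**(a) One repeller and one attractor.** *The point $y_{**}$ is unique, $0\le y_{**}<y_*<1$, and $y_{**}=0$ exactly when $r=0$. The function $\psi_\phi$ is increasing on $[0,y_{**}]$, nonincreasing on $[y_{**},y_*]$, and nondecreasing on $[y_*,1]$.*

**(b) Locations.** *We have $c_i(\phi)=\psi_\phi(x_i)$, where*

$$
x_i=\begin{cases}
y_{i-1}, & y_i\le y_{**},\\
\text{whichever of } y_{i-1},\ \min\{y_i,y_*\}\text{ has the smaller }\psi_\phi, & y_{i-1}<y_{**}<y_i,\\
\text{the point of }\bar I_i\text{ nearest to }y_*, & y_{**}\le y_{i-1}.
\end{cases} \tag{6}
$$

**(c) Masses.** *Arrange $1,\dots,n$ in a cycle. Let $S_0=\emptyset$ and $S_1=\{\sigma(1)\}$, where $y_*\in\bar I_{\sigma(1)}$. For $j\ge2$, let $S_j=S_{j-1}\cup\{\sigma(j)\}$, where $\sigma(j)\notin S_{j-1}$ is a neighbor of $S_{j-1}$ with the smallest $c_i(\phi)$. If $\mathcal P$ is cross-free, the minimum defining $V(\phi)$ is attained by*

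$$
p_{\sigma(j)}=\overline P(S_j)-\overline P(S_{j-1}),\qquad j=1,\dots,n. \tag{7}
$$

**(d) Fixed point.** *Let $p$ attain $V(\phi)$, and let $\hat\omega_i\in W$ attain $\psi_\phi(x_i)$. Then $\phi^*$ is the only $\phi\in(0,1)$ for which*

$$
\phi=\frac{\sum_i p_i\,g(x_i,\hat\omega_i)\,u(x_i,\hat\omega_i)}{\sum_i p_i\,g(x_i,\hat\omega_i)}. \tag{8}
$$

*At $\phi=\phi^*$, the prior with mass $p_i$ at $(x_i,\hat\omega_i)$ gives the infimum and is a weak limit of feasible priors.*

*Parts (a)–(d) also hold for the stationary likelihood of Klotz (1973), in which the first outcome contributes the factor $x$ or $1-x$, provided that $r+k\ge2$ and either $r\ge1$ or $l=0$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *For independent demands, $W=\{1\}$, define*

$$
h(x)=\sum_{s=0}^{l}\binom ms x^s(1-x)^{m-s}-(m-l)\binom ml\frac{x^{l+1}(1-x)^{m-l}}{r-(r+k)x}.
$$

*If $r\ge1$, the equation $h(x)=\phi^*$ has exactly two roots in $(0,1)$, namely $y_{**}$ and $y_*$. If $r=0$, its only root there is $y_*$.*

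*Proof.* Write $\psi=\psi_{\phi^*}$. Where $g'\ne0$, we have $\psi'=g'(h-\phi^*)$. At points of $(0,1)$ where $g'=0$ or $\psi=0$, we have $\psi'=gu'\ne0$. So the roots are the stationary points of $\psi$, and $\psi$ is nonzero at each. By (F1) in Appendix C, there is at most one with $\psi>0$ and at most one with $\psi<0$. When $r=0$, we have $\psi'<0$ wherever $\psi>0$. Theorem 1(a) supplies the stated roots. ∎

With $l=0$ and a single vector $p$, Corollary 1 and (6)–(8) recover Theorem 1 and Corollary 1 of Salako and Muhammad (2025). With $l>0$, they prove the assertion made there about bounded numbers of future failures.

**Corollary 2.** *Let $r=l=0$, with testing started as if after a success. Put $\mu_*=1-\big(k\phi/(m+k)\big)^{1/m}$, and let $\mu_i$ be the point of $[\mu(y_{i-1},\omega_1),\,\mu(y_i,\omega_0)]$ nearest to $\mu_*$. With $p$ as in Theorem 1(d), $\phi^*$ is the only solution in $(0,1)$ of*

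$$
\phi=\frac{\sum_ip_i(1-\mu_i)^{m+k}}{\sum_ip_i(1-\mu_i)^k}.
$$

*Proof.* Here $g(u-\phi)=(1-\mu)^{m+k}-\phi(1-\mu)^k$, which decreases up to $\mu_*$ and then increases. Since $\mu$ increases with $x$ and is nonincreasing in $\omega$, the stated interval is its range on $\bar I_i\times W$. Apply (8). ∎

## 3 Discussion

### 3.1 Conservative Inference with Unknown Dependence

Part (a) is the main new content of Theorem 1. Once it is known, all but at most one of the *pfd* locations are endpoints of the assessor's intervals, and two numbers determine which endpoints, up to one comparison.

Part (a) does not follow from treating each $\omega$ separately, because a minimum of functions with one valley each can have several valleys. For example, replace $W$ in Corollary 2 by a set of two points. Then $\psi_\phi$ has two isolated global minimizers, namely the two *pfd*s at which $\mu=\mu_*$.

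Concavity in the transition probabilities is also unavailable. For $m=3$, $l=1$ and $z=0$, we have $1-u=\mu^2+2\mu(1-\mu)\lambda$. This equals $0.81$ at $(\mu,\lambda)=(0.9,0)$ and $0.84$ at $(0.6,1)$, but only $0.75$ at their midpoint. The proof instead combines log-concavity in two different coordinate systems.

Since $W$ is arbitrary, beliefs about the dependence itself can be included. Split $W$ into subintervals, one of which may be $\{1\}$, and constrain the probabilities of their products with the $I_i$. Appendix A applies unchanged to these product cells. Parts (a) and (b) then give one attractor and one repeller for the closure of each subinterval.

### 3.2 Properties of the Worst-Case Masses

Formula (7) is the greedy rule of Edmonds (1970). Its validity for nested and disjoint constraints is classical (see Frank (2011)). What Theorem 1 adds is the order: the sets $S_j$ are arcs that grow outward from the attractor.

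For interval-valued beliefs $0\le\underline p_i\le p_i\le\overline p_i$, the upper probability is

$$
\overline P(S)=\min\Big\{\sum_{i\in S}\overline p_i,\ 1-\sum_{i\notin S}\underline p_i\Big\}
$$

(see de Campos et al. (1994)). Along the $S_j$, this minimum switches from its first term to its second at most once. So the intervals in an arc around the attractor receive their upper probabilities, at most one further interval receives an intermediate value, and the rest receive their lower probabilities. For related extremal distributions in probability boxes, see Basu and DasGupta (1995) and Utkin and Destercke (2009).

The cross-free hypothesis cannot be dropped from (c). Take independent demands with $r=l=0$ and $k=m=1$. Let $n=4$ and $(y_1,y_2,y_3)=(\frac14,\frac12,\frac56)$, and impose $p_1+p_2=p_2+p_3=\frac12$. The feasible vectors are $(s,\frac12-s,s,\frac12-s)$ for $0\le s\le\frac12$. At $\phi=\frac5{12}$,

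$$
y_*=\tfrac{19}{24}\in I_3,\qquad (c_1,c_2,c_3,c_4)=\tfrac1{576}(144,\,24,\,-25,\,-24),\qquad \sum_ip_ic_i=\tfrac{119}{576}\,s.
$$

Hence $\phi^*=\frac5{12}$, and the interval containing the attractor receives no mass. Formula (7) would give the infeasible vector $(0,\frac12,\frac12,0)$.

### 3.3 Practical Implications

The next result describes what long tests can achieve once a failure has been seen.

**Proposition 2.** *Use likelihood (4) with $r\ge1$. Let $n\ge3$, and let $\mathcal P$ be a single vector with positive entries.*

**(a)** *As $k_0\to\infty$ with $z$ and the other counts fixed, $\phi^*$ tends to the value of (5) at*

$$
\mu^\circ=\mu(y_2,\omega_0),\qquad \lambda^\circ=\frac{\omega_1\mu^\circ}{1-\mu^\circ+\omega_1\mu^\circ}.
$$

**(b)** *Let $W=\{1\}$ and $0<\alpha<1$. Define $x_\alpha$ by $u(x_\alpha)=1-\alpha$, and suppose $y_j<x_\alpha\le y_{j+1}$ with $j\ge2$. Let $k(r)$ be the least $k$ for which $\phi^*\ge1-\alpha$. Then*

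$$
\lim_{r\to\infty}\frac{k(r)}r=\kappa:=\frac{\log(x_\alpha/y_{j-1})}{\log\big((1-y_{j-1})/(1-x_\alpha)\big)}>\frac{1-x_\alpha}{x_\alpha}.
$$

*Proof.* See Appendix D. ∎

Part (a) extends the limit $(1-y_2)^m$ of Salako and Muhammad (2025). It shows that the cost of clustering depends on the claim. Take $y_2=10^{-5}$, $m=1000$, $z=0$ and $\omega_0=1$. For $l=0$, the limit does not depend on $\omega_1$. For $l=1$, the limiting probability that the claim is violated varies as follows.

| $\omega_1$ | $\lambda^\circ$ | $1-\lim\phi^*$ |
|---|---|---|
| $1$ | $10^{-5}$ | $5.0\times10^{-5}$ |
| $10^4$ | $0.091$ | $9.5\times10^{-4}$ |
| $10^5$ | $0.50$ | $5.0\times10^{-3}$ |

So if a failure might recur on the next demand with probability one half, assuming independence understates this risk about a hundredfold, even after arbitrarily long testing.

In part (b) with $l=0$, the quantity $(1-x_\alpha)/x_\alpha$ is the corresponding limit under a uniform prior (Salako and Muhammad (2025), Appendix D). Those authors observed numerically that the conservative limit appears finite and strictly larger. Part (b) proves this and identifies the limit. For their example $m=46$, $\alpha=0.009895$, $y_1=10^{-6}$, $y_2=10^{-4}$, each failure eventually costs about $25{,}000$ successful demands, against about $4{,}600$ under the uniform prior.

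### 3.4 Limitations and Future Work

The odds ratios $\hat\omega_i$ are not given in closed form in general. By (3), each is found by minimizing a polynomial in the single variable $\gamma$ over an interval. When the bounds defining $\mathcal P$ cross, parts (a), (b) and (d) still hold, but the masses require a linear program.

For the stationary likelihood, we have not proved part (a) when $r=0<l$. The theorem covers that case for a known initial state, which includes conditioning on the first outcome. We also leave open whether a single attractor persists for chains with longer memory.

# Supplementary Material

Appendix A proves Proposition 1. Appendix B collects three lemmas, which Appendix C uses to prove Theorem 1. Appendix D proves Proposition 2.

## A Proof of Proposition 1

A feasible prior with interval probabilities $p$ satisfies $\mathbb E[g(u-\phi)]\ge\sum_ip_ic_i(\phi)$. Equality is approached by placing each $p_i$ at points of $I_i\times W$ that tend to a minimizer over $\bar I_i\times W$. Writing $R$ for the ratio in (1), we obtain

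$$
V(\phi)=\inf\big\{\mathbb E[g]\,(R-\phi)\big\},
$$

where the infimum is over feasible priors.

By (A) and compactness, $\delta=\min_{p\in\mathcal P}\sum_ip_i\min_{\bar I_i\times W}g$ is positive, and $\delta\le\mathbb E[g]\le1$. Hence $V(\phi)\ge\delta(\phi^*-\phi)$ for $\phi\le\phi^*$, while $V(\phi^*)\le\inf(R-\phi^*)=0$. If $\phi>\phi^*$, some feasible prior has $R<\phi$, so $V(\phi)<0$. ∎

## B Three Lemmas on Sums of Bernoulli Variables

We claim no novelty for these lemmas, but prove them in the forms needed.

- Lemma 1 uses the coupling behind the equivalence of serving rules in two-player games (Kingston (1976), Anderson (1977)).
- Lemma 2 is a discrete form of the fact that truncating a log-concave law reduces its variance (*cf.* Burdett (1996)).
- Lemma 3 is closely related to the Schur-concavity result of Pledger and Proschan (1971). It was suggested by the log-concavity theorems of Brändén and Huh (2020).

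**Lemma 1.** *Formula (5) holds.*

*Proof.* Generate future outcomes from two independent sequences of coins, which show "failure" with probabilities $\mu$ and $\lambda$. After a success use the next $\mu$-coin, and after a failure use the next $\lambda$-coin. Stop on reaching $m-l$ successes or $l+1$ failures. This takes at most $m$ steps, and the claim holds exactly when the successes cause the stop.

Before the final step there have been at most $m-l-1$ successes and at most $l$ failures. Counting also the last observed outcome $z$, we use at most the first $m-l-z$ of the $\mu$-coins and the first $l+z$ of the $\lambda$-coins. If the claim holds, these $m$ coins show at least $m-l$ successes, hence at most $l$ failures. Otherwise they show at least $l+1$ failures. ∎

In the next two lemmas, $S=B_1+\dots+B_m$ is a sum of independent, nondegenerate Bernoulli variables with odds $w_1,\dots,w_m$. Put $\Pi=\prod_i\Pr(B_i=0)$. Then

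$$
q_j:=\Pr(S=j)=\Pi\,e_j(w_1,\dots,w_m),
$$

where $e_j$ is the $j$th elementary symmetric polynomial. We use two classical facts. Newton's inequalities give $q_j^2\ge q_{j-1}q_{j+1}$. For $1\le j\le m$, the function $e_j^{1/j}$ is concave on $(0,\infty)^m$, so $e_j$ is log-concave there (Marcus and Lopes (1957)).

**Lemma 2.** *Let $w_i=a_ie^\theta$ with fixed $a_i>0$, and let $0\le l<m$. Then $\Pr(S\le l)$ and $\Pr(S>l)$ are log-concave in $\theta$.*

*Proof.* Since $q_j\propto e_j(a)e^{j\theta}$,

$$
\frac{d^2}{d\theta^2}\log\Pr(S\le l)=\operatorname{Var}(S\mid S\le l)-\operatorname{Var}(S).
$$

Let $S'$ be an independent copy of $S$, and put $\Delta=|S-S'|$ and $M=\max\{S,S'\}$. The right side equals $\frac12\big(\mathbb E[\Delta^2\mid M\le l]-\mathbb E[\Delta^2]\big)$.

Given $\Delta=d$, the mass function of $M$ is proportional to $q_jq_{j-d}$ on $d\le j\le m$. By Newton's inequalities, $q_{j-d-1}/q_{j-d}$ is nondecreasing in $j$, where $q_{-1}=0$. So the conditional law of $M$ increases with $d$ in likelihood ratio order, and $\Pr(M\le l\mid\Delta)$ is nonincreasing in $\Delta$. Its covariance with $\Delta^2$ is therefore nonpositive, which gives $\mathbb E[\Delta^2\mid M\le l]\le\mathbb E[\Delta^2]$.

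For the upper tail, apply this result to $m-S$ and $-\theta$. ∎

**Lemma 3.** *Let $\Pr(B_i=0)=e^{-t_i}$ and $1\le j\le m$. Then $Q=\Pr(S\ge j)$ is log-concave in $t\in(0,\infty)^m$.*

*Proof.* Conditioning on $B_i$, and then on $B_{i'}$ for $i'\ne i$, gives the derivatives in $t$:

$$
\partial_iQ=\Pr(B_i=0,\,S=j-1),\qquad \partial_i^2Q=-\partial_iQ,
$$

$$
\partial_i\partial_{i'}Q=\Pr(B_i=B_{i'}=0,\,S=j-2)-\Pr(B_i=B_{i'}=0,\,S=j-1).
$$

The derivatives of $e_j$ in the odds satisfy

$$
\Pi\frac{\partial e_j}{\partial w_i}=\Pr(B_i=0,\,S=j-1),\qquad
\Pi\frac{\partial^2e_j}{\partial w_i\partial w_{i'}}=\Pr(B_i=B_{i'}=0,\,S=j-2),\qquad
\frac{\partial^2e_j}{\partial w_i^2}=0.
$$

Fix $v\in\mathbb R^m$ and put $Y=\sum_iv_i(1-B_i)$. The first two derivatives of $Q$ in direction $v$ are then

$$
Q'=\Pi\,v^{\top}\nabla e_j=\mathbb E[Y\mathbf 1_{S=j-1}],\qquad
Q''=\Pi\,v^{\top}(\nabla^2e_j)v-\mathbb E[Y^2\mathbf 1_{S=j-1}].
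$$

Log-concavity of $e_j$ bounds the first term of $Q''$ above by $(Q')^2/q_j$. The Cauchy–Schwarz inequality gives $\mathbb E[Y^2\mathbf 1_{S=j-1}]\ge(Q')^2/q_{j-1}$. With $\rho=q_j/q_{j-1}$, it follows that

$$
Q''\le(Q')^2\,\frac{1-\rho}{q_j}.
$$

If $\rho\ge1$, then $Q''\le0$. If $\rho<1$, Newton's inequalities give $q_{j+s}\le q_j\rho^s$, so $Q\le q_j/(1-\rho)$. In both cases $QQ''\le(Q')^2$. ∎

## C Proof of Theorem 1

The proof has four steps:

- **Step I** establishes log-concavity in two coordinate systems.
- **Step II** deduces the shape of $\psi_\phi$.
- **Step III** derives the locations, the masses and the fixed point.
- **Step IV** treats the stationary likelihood.

Fix $\phi\in(0,1)$, and write $\psi=\psi_\phi$ and $c_i=c_i(\phi)$.

**Step I.** If $H>0$ is log-concave and $b\ge0$, then $\{H>b\}$ is convex and $H-b$ is log-concave on it. This is because $s\mapsto\log(e^s-b)$ is increasing and concave. We apply this to $u-\phi$ and to $\phi-u=(1-u)-(1-\phi)$.

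First fix $\omega>0$, and put $w=e^\theta=\mu/(1-\mu)$, so that $\lambda/(1-\lambda)=\omega w$. Both $\mu$ and $\lambda$ increase strictly from $0$ to $1$ with $\theta$. So does $x$, since $x/(1-x)=\mu/(1-\lambda)$. Moreover,

$$
\log g=r\theta+r_1\log\omega-(r_0+k_0)\log(1+e^\theta)-(r_1+k_1)\log(1+\omega e^\theta)
$$

is strictly concave in $\theta$. With (5) and Lemma 2, this gives:

**(F1)** *For fixed $\omega$, each of $g(u-\phi)$ and $g(\phi-u)$ is positive exactly on an interval of $\theta$, and is strictly log-concave there.*

Next put $t_\mu=-\log(1-\mu)$ and $t_\lambda=-\log(1-\lambda)$. In these coordinates,

$$
\log g=r_0\log(1-e^{-t_\mu})-k_0t_\mu+r_1\log(1-e^{-t_\lambda})-k_1t_\lambda
$$

is concave. Apply Lemma 3 with $j=l+1$, setting $m-l-z$ coordinates equal to $t_\mu$ and the others equal to $t_\lambda$. This shows that $1-u$ is log-concave, and gives:

**(F2)** *The function $g(\phi-u)$ is positive exactly on a convex set of $(t_\mu,t_\lambda)\in(0,\infty)^2$, and is log-concave there.*

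**Step II.** For each $\omega$, (5) shows that $u$ decreases strictly from $1$ to $0$ as $x$ goes from $0$ to $1$. The continuous function $\min_{\omega\in W}u$ does the same, so it equals $\phi$ at a unique $x^\circ\in(0,1)$. Since $g>0$ for $0<x<1$, the continuous function $\psi$ is positive on $(0,x^\circ)$ and negative on $(x^\circ,1)$. It vanishes at $x^\circ$ and, because $k\ge1$, at $1$.

*The repeller.* Take $0<x<x'<x''<x^\circ$. Let $\omega'$ attain $\psi(x')$, and let $G$ denote $g(u-\phi)$ as a function of the *pfd* at $\omega=\omega'$. By (F1),

$$
\psi(x')=G(x')>\min\{G(x),G(x'')\}\ge\min\{\psi(x),\psi(x'')\}.
$$

So $\psi$ is strictly quasi-concave on $(0,x^\circ)$.

If $r\ge1$, then $\psi(0)=0$. Hence $\psi$ rises strictly to a unique maximum at some $y_{**}\in(0,x^\circ)$, and then falls strictly until $x^\circ$. If $r=0$, both $g$ and $u-\phi$ are positive and strictly decreasing in $x$ on $[0,x^\circ)$, for every $\omega\in W$. Then $\psi$ is strictly decreasing there, and $y_{**}=0$.

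*The attractor.* For $v>0$, let

$$
A=\{(\mu,\lambda)\in(0,1)^2:\ g(\phi-u)\ge v\}.
$$

By (F2), any two points of $A$ are joined by a path in $A$. By (F1), $A$ meets each curve of constant $\omega$ in a single arc, if at all.

We claim that two points of $A$ whose odds ratios lie in $W$ are joined by a path in $A\cap\{\omega\in W\}$. Start with any path between them in $A$. If it enters $\{\omega>\omega_1\}$, take its first and last points with $\omega=\omega_1$. Replace the portion between these points by the arc of that curve which joins them. The new path lies in $A\cap\{\omega\le\omega_1\}$. Repeating the operation for $\omega_0$ proves the claim.

The image of $A\cap\{\omega\in W\}$ under the continuous map $(\mu,\lambda)\mapsto x$ is exactly $\{x:\psi(x)\le-v\}$. This set is therefore an interval or empty, for every $v>0$. Since $\psi\le0$ on $[x^\circ,1]$, it is quasi-convex there. Its least minimizer $y_*$ lies in $(x^\circ,1)$, and $\psi$ is nonincreasing on $[x^\circ,y_*]$ and nondecreasing on $[y_*,1]$. This proves (a).

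**Step III.** *Locations.* By (a), on a closed subinterval of $[0,y_{**}]$ the minimum of $\psi$ is attained at the left endpoint. On a closed subinterval of $[y_{**},1]$ it is attained at the point nearest $y_*$. Splitting $\bar I_i$ at $y_{**}$ when necessary gives (b).

*The order $\sigma$.* Each nonempty set $T_v=\{i:c_i\le v\}$ is an arc of the cycle, possibly the whole cycle. For $v<0$, it indexes the $\bar I_i$ that meet the interval $\{\psi\le v\}$. For $v\ge0$, its complement indexes the $\bar I_i$ contained in the interval $\{\psi>v\}$.

The value $c_{\sigma(1)}$ is the smallest of the $c_i$. Suppose that $S_{j-1}$ carries the $j-1$ smallest values, and let $v$ be the least remaining value. The arc $T_v$ strictly contains $S_{j-1}$, so it contains a neighbor of $S_{j-1}$. Thus $c_{\sigma(j)}=v$, and by induction $c_{\sigma(1)}\le\dots\le c_{\sigma(n)}$.

*Masses.* For any $q\in\mathcal P$, summation by parts gives

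$$
\sum_iq_ic_i=c_{\sigma(n)}-\sum_{j<n}\big(c_{\sigma(j+1)}-c_{\sigma(j)}\big)\,q(S_j).
$$

To prove (c), it therefore suffices to find $p\in\mathcal P$ with $p(S_j)=\overline P(S_j)$ for all $j$.

Replace each constrained set that contains $n$ by its complement, adjusting its bounds. Any two constrained sets are now nested or disjoint. Discard the empty set, and add the singletons and the full set, with the constraints $p_i\ge0$ and $\sum_ip_i=1$. The sets then form a tree in which each non-singleton is partitioned by its children.

Let $p$ maximize $(p_{\sigma(1)},\dots,p_{\sigma(n)})$ lexicographically over $\mathcal P$. Fix $j$. Among the $q\in\mathcal P$ with $q(S_j)=\overline P(S_j)$, choose one nearest to $p$ in the $\ell^1$ norm, and put $d=p-q$. Suppose that $d$ does not vanish on $S_j$. The first index $i$ in the order $\sigma$ with $d_i\ne0$ then lies in $S_j$ and has $d_i>0$.

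Let $J$ be the smallest set of the tree with $i\in J$ and $d(J)\le0$. It exists because the full set qualifies, and it is not $\{i\}$. The child of $J$ containing $i$ has positive $d$-sum, so another child has negative $d$-sum. Descend from that child through sets of negative $d$-sum to a singleton $\{i'\}$.

Every set of the tree containing $i$ but not $i'$ has positive $d$-sum. Every set containing $i'$ but not $i$ has negative $d$-sum. So transferring a small mass from $q_{i'}$ to $q_i$ either leaves a constrained sum unchanged or moves it toward its value under $p$. The new vector is feasible, is nearer to $p$, and has no less mass on $S_j$. This contradicts the choice of $q$. Hence $p(S_j)=q(S_j)=\overline P(S_j)$, which proves (c).

*The fixed point.* The cells in (A) exclude $x=1$, so $gu>0$ on them. Hence $V(0)>0$ and $\phi^*>0$. A feasible prior supported in $0<x<1$ has ratio below $1$, so $\phi^*<1$. By construction,

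$$
V(\phi)=\sum_ip_i\,g(x_i,\hat\omega_i)\big(u(x_i,\hat\omega_i)-\phi\big),
$$

and the denominator in (8) is positive by (A). So (8) is equivalent to $V(\phi)=0$, and thus to $\phi=\phi^*$ by Proposition 1. Moving each $x_i$ slightly into $I_i$ gives feasible priors that converge weakly to the stated one. This proves (d).

**Step IV.** The stationary likelihood has the same zeros as (4), and it is strictly decreasing in $x$ when $r=0$. It remains to check (F1) and the claim about paths in Step II. Put $D=1+2w+\omega w^2$, and note that $\log D$ is strictly convex in $\theta$. Direct calculation gives

$$
(1-x)(1-\mu)=\frac1D,\qquad (1-x)\mu=x(1-\lambda)=\frac wD,\qquad x\lambda=\frac{\omega w^2}D.
$$

The first two outcomes contribute one of these strictly log-concave factors. The remaining outcomes contribute a product of the form (4). So (F1) holds.

Suppose $r\ge1$. If the first outcome is a success, $g$ contains a factor $\mu$, and we replace $(1-x)\mu$ by $x(1-\lambda)$. In either case $g$ equals $x$ times a product of the form (4). Now $\log x=-\log(1+e^{-s})$, where $s=\log(1-e^{-t_\mu})+t_\lambda$. This is an increasing concave function of a concave function, so (F2) holds and Step II applies.

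Suppose instead that $r=l=0$. Lowering $\omega$ with $\mu$ fixed leaves $u=(1-\mu)^m$ unchanged and increases $g=(1-x)(1-\mu)^{k-1}$. So every point of $A\cap\{\omega\in W\}$ is joined within that set to the curve $\omega=\omega_0$. By (F1), $A$ meets this curve in a single arc. This proves the claim about paths, which was the only use of (F2). ∎

## D Proof of Proposition 2

**(a)** Use $(\mu,\omega)$ as coordinates, and let $U(\mu)$ be the value of $u$ at $(\mu,\omega_1)$. By (5), $u$ is nonincreasing in both coordinates. We must show that $\phi^*\to U(\mu^\circ)$.

On $\bar I_2\times W$ we have $\mu\le\mu^\circ$, and the factors of $g$ other than $(1-\mu)^{k_0}$ are bounded away from zero. So every feasible prior has $\mathbb E[g]\ge C(1-\mu^\circ)^{k_0}$ for a constant $C>0$. For any $\mu'\in(\mu^\circ,1)$, the posterior probability of $\{\mu>\mu'\}$ is thus at most

$$
C^{-1}\left(\frac{1-\mu'}{1-\mu^\circ}\right)^{k_0},
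$$

which tends to zero. Elsewhere $u\ge U(\mu')$. Hence $\liminf\phi^*\ge U(\mu')$.

Now take $\mu''$ slightly below $\mu^\circ$. The *pfd* at $(\mu^\circ,\omega_1)$ is at least $y_2$, so the *pfd* at $(\mu'',\omega_1)$ lies in some $I_i$ with $i\ge2$. Place $p_i$ at that point and $p_1$ at $x=0$, where $g=0$. Place every other $p_{i'}$ at $(x,\omega)=(y_{i'},\omega_0)$, where $\mu\ge\mu^\circ$. This prior is feasible, and its posterior concentrates at $(\mu'',\omega_1)$. Hence $\limsup\phi^*\le U(\mu'')$. Letting $\mu'$ and $\mu''$ tend to $\mu^\circ$ proves (a).

**(b)** Put $\phi=1-\alpha$ and $a=y_{j-1}>0$, and fix $\varepsilon\in(0,\kappa)$. The likelihood $g(x)=x^r(1-x)^k$ is log-concave, and

$$
\log\frac{g(a)}{g(x_\alpha)}=(k-\kappa r)\log\frac{1-a}{1-x_\alpha}.
$$

First let $k=\lceil(\kappa+\varepsilon)r\rceil$, so that $g(a)/g(x_\alpha)\to\infty$. Log-concavity gives $g\le g(x_\alpha)$ on $[x_\alpha,1]$, so every $c_i\ge-g(x_\alpha)$. Since $y_j<x_\alpha$, it also gives $\min_{\bar I_j}g/g(x_\alpha)\to\infty$. Therefore, for large $r$,

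$$
V(\phi)\ge p_j\big(u(y_j)-\phi\big)\min_{\bar I_j}g-g(x_\alpha)>0.
$$

Next let $k\le(\kappa-\varepsilon)r$. Fix $x'\in(x_\alpha,1)$ so close to $x_\alpha$ that

$$
\log\frac{x'}a>(\kappa-\varepsilon)\log\frac{1-a}{1-x'}.
$$

Then $g(x')/g(a)\to\infty$ uniformly over these $k$, and log-concavity gives $g\le g(a)$ on $[0,a]$. So $c_i\le\psi_\phi(y_{i-1})\le g(a)$ for $i\le j$, while $c_i\le\psi_\phi(y_i)\le0$ for $i>j$. The interval containing $x'$ has an index $i'>j$. Therefore, for large $r$,

$$
V(\phi)\le g(a)-p_{i'}\big(\phi-u(x')\big)g(x')<0.
$$

By Proposition 1, these two bounds give $k(r)/r\to\kappa$. Finally, Cauchy's mean value theorem gives $\kappa=(1-\xi)/\xi$ for some $\xi\in(a,x_\alpha)$, so $\kappa>(1-x_\alpha)/x_\alpha$. ∎
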